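# A Sharp Threshold for Adaptivity in High-dimensional Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a norm on $\mathbb R^n$, consider the largest value of $\mathrm E[\|S_T\|]/\sqrt T$, in the limit $T\to\infty$, over martingales with increments in $[-1,1]^n$. This is the minimax regret constant of online linear optimization over the dual ball. We determine how many phases of i.i.d. increments a martingale needs, for the worst norm, to attain a fraction $\alpha$ of this value. The answer is $\Theta(\ln\ln n)$ for each fixed $\alpha\in(0,\sqrt{2/\pi})$ and $\Theta(n)$ for each fixed $\alpha\in(\sqrt{2/\pi},1)$. The doubly logarithmic upper bound persists when the benchmark is any process whose coordinates are Brownian motions in a common filtration.

*Keywords:* Expected norm, Discrete martingales, Coupled Brownian motions, Piecewise constant controls, Online linear optimization.
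*2020 MSC:* 60G42, 60G44, 93E20

## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$. A *cube martingale* is a martingale $(S_t)_{t=0}^T$ with $S_0=0$ whose increments $y_t$ lie in $[-1,1]^n$. It *has $r$ phases* if there are stopping times $0=\tau_0\le\dots\le\tau_r=T$ and $\mathcal F_{\tau_{j-1}}$-measurable laws $\nu_j$ such that, on $\{\tau_{j-1}<t\le\tau_j\}$, the law of $y_t$ given $\mathcal F_{t-1}$ is $\nu_j$. Set
$$V:=\limsup_{T\to\infty}\ \sup_S\frac{\mathrm E[\|S_T\|]}{\sqrt T},$$
where $S$ ranges over all cube martingales, and define $V_r$ in the same way using only those with $r$ phases. The subject of this paper is the growth of
$$r_n(\alpha):=\min\{\,r: V_r\ge\alpha V\text{ for every norm on }\mathbb R^n\,\},\qquad\alpha\in(0,1).\tag{1}$$

This quantity measures how adaptive a nearly worst-case adversary in online learning must be. Let $P$ be the unit ball of the dual norm. In round $t$ a learner picks $p_t\in P$ and then sees a reward vector $y_t\in[-1,1]^n$. Its regret is $\|\sum_ty_t\|-\sum_t\langle p_t,y_t\rangle$. Against a cube martingale every learner has expected regret $\mathrm E[\|S_T\|]$, and the minimax regret $\mathrm{Reg}_T$ equals $(V+o(1))\sqrt T$ (see Section 2).

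For the $\ell_\infty$-norm, Harvey, Liaw and Portella [4] prove $\mathrm E[\|S_\tau\|_\infty]\le(3+\sqrt{2\ln n})\,\mathrm E[\sqrt\tau]$, both for cube martingales and for arbitrarily coupled Brownian motions. They point out that independent coordinates already match this bound as $n\to\infty$. For that norm, then, a single phase is asymptotically optimal. The quantity (1) asks how much of this phenomenon survives for a general norm.

Several lines of work are related to (1). Building on Pisier's theory of martingale type [11], the papers [13, 3] describe $V$, ultimately up to a universal constant, through strongly convex regularizers. Binary trees are known to separate martingales from i.i.d. sums for general sets of increments [12]. Exactly optimal adversaries are intricate even for prediction with expert advice [1]. Closest to our question are the error bounds of Krylov [7] and of Jakobsen, Picarelli and Reisinger [5] for piecewise constant controls of a diffusion. They concern the rate of convergence as $r\to\infty$ in a fixed dimension. We determine the dependence on the dimension, and find a doubly exponential jump at $\alpha_*:=\sqrt{2/\pi}$. For fixed $\alpha$ and $n\to\infty$,
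$$r_n(\alpha)=\begin{cases}\Theta(\ln\ln n)&\text{if }0<\alpha<\alpha_*,\\ \Theta(n)&\text{if }\alpha_*<\alpha<1,\end{cases}\tag{2}$$
where the implied constants depend only on $\alpha$. The upper bounds use phases of deterministic and essentially equal length, while the lower bounds allow arbitrary stopping times.

The constant $\alpha_*$ is familiar from the rounding of Gaussian vectors to signs [9], and it appears here for a related reason. A fully adaptive martingale can follow a long path of sign vectors one at a time. With few phases it can only exploit sums of many such vectors. These sums have nearly Gaussian entries, so their correlation with a point of the cube is at most about $\alpha_*$. The harder half of (2) says that, given $O(\ln\ln n)$ phases, this is the only loss for any norm. We do not determine $r_n(\alpha_*)$, nor the best dependence of the constants on $\alpha$.

Section 2 proves the linear upper bound, and Section 3 the doubly logarithmic one. Section 4 contains both lower bounds. Two one-dimensional lemmas are proved in Section 5. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\ell_n:=\ln\ln(16n)\ge1$.

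## 2. Gaussian Phases and the Linear Upper Bound

We first replace each phase by a Gaussian step. Let $\mathcal C:=\operatorname{conv}\{yy^{\mathsf T}:y\in[-1,1]^n\}$, and write $G_\Sigma$ for a centered Gaussian vector with covariance $\Sigma$. Let $\Gamma_r$ be the supremum of $\mathrm E[\|G_1+\dots+G_r\|]/\sqrt r$ over adapted sequences in which, given the past, $G_j$ is centered Gaussian with covariance in $\mathcal C$. Backward induction gives $\Gamma_r=f_r(0)$, where
$$f_0(x):=\|x\|,\qquad f_{k+1}(x):=\max_{\Sigma\in\mathcal C}\mathrm E\big[f_k(x+G_\Sigma/\sqrt r)\big].\tag{3}$$
Each $f_k$ is convex and 1-Lipschitz for $\|\cdot\|$, and $\|x\|\le f_k(x)\le\|x\|+\Gamma_r$ for $k\le r$. Put $\rho:=\max\{\|y\|:y\in[-1,1]^n\}$.

**Lemma 2.1.** We have $\alpha_*\rho\le\Gamma_1\le\Gamma_r\le V_r$. The last inequality holds even with $\liminf$ in the definition of $V_r$.

*Proof.* The first two inequalities come from a rank-one covariance and from a constant covariance, respectively. For the third, fix $\eta>0$. Restricting the maximum in (3) to a suitable finite subset of $\mathcal C$ changes it by at most $\eta$, uniformly over $x$ and over 1-Lipschitz functions. Each $\Sigma$ in this subset is the covariance of a symmetric law on the cube, and normalized i.i.d. sums from that law converge to $G_\Sigma$ in the Wasserstein distance $W_1$. Take $\tau_j=\lfloor jT/r\rfloor$, and in phase $j$ use the law that is best for $f_{r-j}$ at the point $S_{\tau_{j-1}}/\sqrt T$. Each phase loses at most $\eta+o(1)$. $\square$

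The next proof follows Krylov's idea [7] of smoothing the value function of the piecewise constant problem. Convexity then gives an error bound with the right dependence on $n$.

**Theorem 2.2.** If $0<\varepsilon\le1/4$ and $r\ge n/\varepsilon^3$, then
$$V\le\limsup_{T\to\infty}\mathrm{Reg}_T/\sqrt T\le(1+C\varepsilon)\Gamma_r.$$
In particular, $r_n(\alpha)\le Cn/(1-\alpha)^3$ for all $\alpha\in(0,1)$.

*Proof.* The first inequality was explained in the introduction. Let $\zeta$ be a smooth probability density supported in $(0,\varepsilon)$ with $\int|\zeta''|\le C/\varepsilon^2$. For $t\in[0,1-\varepsilon]$ define
$$w(t,x):=\int\zeta(s-t)\,\mathrm E\big[f_{\lfloor rs\rfloor}(x+\varepsilon G_{\mathrm{Id}})\big]\,\mathrm ds.$$
This function is smooth, its derivatives of positive order are bounded, $\nabla_xw\in P$, and $w(t,x)\ge\|x\|$. Since $\mathrm{Id}\in\mathcal C$, we have $w(t,0)\le(1+\varepsilon)\Gamma_r$. Since $\int\zeta''=0$ and $0\le f_k-f_0\le\Gamma_r$, we have $|\partial_{tt}w|\le C\Gamma_r/\varepsilon^2$.

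Fix $y\in[-1,1]^n$ and $t\le1-2\varepsilon$, and let $h$ be the second derivative of $w(t,\cdot)$ in direction $y$. By convexity, $h$ is the convolution of a nonnegative measure with the density of $\varepsilon G_{\mathrm{Id}}$. As $\cosh\ge1$, this gives
$$h(x+z)+h(x-z)\ge2h(x)\exp\big(-\|z\|_2^2/2\varepsilon^2\big).$$
Let $Z$ be standard normal. By (3), Itô's formula and Jensen's inequality,
$$w(t+\tfrac1r,x)-w(t,x)\ge\frac12\int_0^{1/r}\mathrm E[h(x+\sqrt sZy)]\,\mathrm ds\ge\frac{h(x)}{2r}\,e^{-n/(2r\varepsilon^2)}.$$
Because $r\ge n/\varepsilon^3$, it follows that
$$\tfrac12e^{-\varepsilon}\,y^{\mathsf T}(\nabla_x^2w)\,y\le\partial_tw+C\varepsilon\Gamma_r.\tag{4}$$

Set $\delta=(1-2\varepsilon)/T$, $t_k=(T-k)\delta$ and $x_k=\sqrt{e^{-\varepsilon}\delta}\,(y_1+\dots+y_k)$. Let the learner play $p_k=\nabla_xw(t_{k-1},x_{k-1})$. Summing the Taylor expansions of $w(t_k,x_k)-w(t_{k-1},x_{k-1})$ and using (4), we get for every reward sequence
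$$\sqrt{e^{-\varepsilon}\delta}\,\Big(\Big\|\sum_ky_k\Big\|-\sum_k\langle p_k,y_k\rangle\Big)\le(1+C\varepsilon)\Gamma_r+O(T\delta^{3/2}).$$
Letting $T\to\infty$ proves the second inequality. The bound on $r_n(\alpha)$ then follows from Lemma 2.1. $\square$

Together, these two results give $V=\lim_r\Gamma_r=\lim_T\mathrm{Reg}_T/\sqrt T$. The existence of such limits is familiar from Peng's nonlinear central limit theorem [10].

## 3. Upper Bound below the Threshold

In this section we compete with a benchmark that is larger than $V$. An adapted sequence $Z_1,\dots,Z_r$ in $\mathbb R^n$ is called *normal* if each coordinate $Z_{j,i}$ is standard normal and independent of $\mathcal F_{j-1}$. As in [4], nothing is assumed about the dependence between coordinates. Let $A_r$ be the supremum of $\mathrm E[\|\sum_jZ_j\|]/\sqrt r$ over normal sequences of length $r$.

Grouping terms gives $A_{mr}\le A_r$, and adding independent noise gives $\Gamma_r\le A_r$. Hence $V=\lim_m\Gamma_{mr}\le A_r$ for every $r$. Also, $\mathrm E[\|X_1\|]\le A_r$ whenever the coordinates of $(X_t)_{t\ge0}$ are standard Brownian motions in a common filtration.

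**Theorem 3.1.** For each $\alpha\in(0,\alpha_*)$ there is $C_\alpha$ such that, for every $n$, every norm on $\mathbb R^n$ and every $r\ge C_\alpha\ell_n$,
$$V_r\ge\alpha\inf_kA_k\ge\alpha V.$$

We shall first simulate $\sum_jF(Z_j)$ with few phases, for a particular function $F$ applied coordinatewise. We then show that subtracting a small multiple of such sums, averaged over many time scales, contracts the benchmark.

Let $\Phi$ be the standard normal distribution function, and set $\chi:=2\Phi-1$ and $\mathcal U:=\Phi'\circ\Phi^{-1}$. Thus $\mathcal U(x)=\mathrm E[Z;Z>z]$ when $Z$ is standard normal and $\Pr[Z>z]=x$. If $d$ is a bounded, centered, nondecreasing function of $Z$, then the following facts hold.

- **(R1)** $\mathrm E[dY]\le\mathrm E[dF(Z)]$ if $F$ is nondecreasing and $Y$ is integrable with the law of $F(Z)$. This is the Hardy–Littlewood inequality.
- **(R2)** $\mathrm E[dY]\le\sigma\,\mathrm E[dZ]$ if $Y$ is centered and $\mathrm E[Y;B]\le\sigma\,\mathcal U(\Pr[B])$ for all events $B$. Indeed, $\mathrm E[dY]=\int\mathrm E[Y;d>u]\,\mathrm du$.
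- **(R3)** $\mathrm E[dH(Z)]\ge0$ if $H$ is odd and nonnegative on $[0,\infty)$. To see this, pair $Z$ with $-Z$.
- **(R4)** $|\mathrm E[d;|Z|>u]|\le\mathrm E[d\operatorname{sign}Z;|Z|>u]$ for $u\ge0$, since $\mathrm E[d;Z>u]\ge0\ge\mathrm E[d;Z<-u]$.
- **(R5)** $\mathrm E[|d|]\le\mathrm E[|d-d'|]=2\,\mathrm E[d\chi(Z)]$, where $d'$ is an independent copy of $d$.

The next lemma lets us apply these facts to one coordinate at a time.

**Lemma 3.2.** Let $Y_1,\dots,Y_r$ be martingale differences in $\mathbb R^n$. Adjoin independent uniform variables $U_j$, and let $(\mathcal G_j)$ be the filtration generated by $\omega_j:=(Y_j,U_j)$. There are a $\mathcal G_r$-measurable $p\in P$, with martingale differences $d_j$, and a normal sequence $(Z_j)$ such that
$$\mathrm E\Big[\Big\|\sum_jY_j\Big\|\Big]=\sum_j\mathrm E[\langle d_j,Y_j\rangle]$$
and, given $\mathcal G_{j-1}$, each $d_{j,i}$ is a nondecreasing function of $Z_{j,i}$.

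*Proof.* Let $p$ be a measurable choice of a norming functional for $\sum_jY_j$. The identity is then the orthogonality of martingale differences. Apply to $d_{j,i}$ its conditional distribution function given $\mathcal G_{j-1}$, using $U_j$ to randomize at atoms. The result is uniform and independent of $\mathcal G_{j-1}$. Let $Z_{j,i}$ be its image under $\Phi^{-1}$. $\square$

We can now state the two main steps. They are proved in Section 3.1 and Section 5, respectively.

**Theorem 3.3.** For each $\varepsilon\in(0,1/20)$ there are $u>0$ and an integer $q$ with the following property. Define
$$F(z):=(\sqrt2-5\varepsilon)\chi(z)+0.8\operatorname{sign}(z)(|z|-u)_+.\tag{5}$$
For every $n$, every norm on $\mathbb R^n$, and every normal sequence whose length $r\ge q\ell_n$ is a multiple of $q$,
$$\mathrm E\Big[\Big\|\sum_{j=1}^rF(Z_j)\Big\|\Big]\le(1+3\varepsilon)\sqrt r\,V_{2qr}.$$

**Lemma 3.4.** Let $\varepsilon$ and $F$ be as above, $H(z):=z-\varepsilon F(z)$ and $\sigma:=1-\varepsilon(\alpha_*-8\varepsilon)$. There are integers $M$ and $J$ with the following property. For $s\in[J]$, let $Y^{(s)}$ be distributed as $M^{-s/2}$ times the sum of $M^s$ independent copies of $H(Z)$. Then, whatever their joint law, $Y:=J^{-1}\sum_sY^{(s)}$ satisfies $\mathrm E[Y;B]\le\sigma\,\mathcal U(\Pr[B])$ for all events $B$.

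*Proof (of Theorem 3.1).* Fix $\varepsilon\in(0,1/20)$ and put $r_k:=M^{Jk}q\lceil\ell_n\rceil$.

We begin with a crude bound. There is $c_\varepsilon>0$ with $F(z)\ge c_\varepsilon z$ for $z\ge0$. Apply Lemma 3.2 to a normal sequence $(Y_j)$ of length $r_0$. By (R1) and (R3),
$$c_\varepsilon\,\mathrm E\Big[\Big\|\sum_jY_j\Big\|\Big]\le\sum_j\mathrm E[\langle d_j,F(Z_j)\rangle]=\mathrm E\Big[\Big\langle p,\sum_jF(Z_j)\Big\rangle\Big].$$
Theorem 3.3 therefore gives
$$A_{r_0}\le(2/c_\varepsilon)V_{2qr_0}.\tag{6}$$

Now take a normal sequence of length $r_{k+1}$, and let $S$ be its sum divided by $\sqrt{r_{k+1}}$. For $s\in[J]$, grouping consecutive terms and normalizing gives a normal sequence $Z^{(s)}$ of length $M^sr_k$ with the same normalized sum. Hence
$$S=\frac1J\sum_{s=1}^J\frac{\sum_lH(Z^{(s)}_l)}{\sqrt{M^sr_k}}+\frac\varepsilon J\sum_{s=1}^J\frac{\sum_lF(Z^{(s)}_l)}{\sqrt{M^sr_k}}.$$
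Cut time into $r_k$ equal windows. The first term becomes $r_k^{-1/2}\sum_jY_j$, where each $Y_{j,i}$ is centered, independent of the earlier windows, and of the form in Lemma 3.4. By Lemma 3.2 and (R2), the expected norm of this term is at most $\sigma A_{r_k}$. Theorem 3.3 bounds the second term, so
$$A_{r_{k+1}}\le\sigma A_{r_k}+\varepsilon(1+3\varepsilon)V_{2qr_{k+1}}.$$
Since $V_r$ is nondecreasing in $r$, iterating from (6) yields
$$A_{r_k}\le\Big(\frac{2\sigma^k}{c_\varepsilon}+\frac{1+3\varepsilon}{\alpha_*-8\varepsilon}\Big)V_{2qr_k}.$$
Choose $\varepsilon$ and then $k$, depending only on $\alpha$, so that the factor in parentheses is at most $1/\alpha$. Then $2qr_k\le C_\alpha\ell_n$. $\square$

### 3.1. Proof of Theorem 3.3

We sample a tree of possible histories of the sequence, and let Brownian motions select one branch by a series of contests. Large contests, which run at many depths at once, produce the second term of (5). The first term comes from the following small contest, which is constructed in Section 5.

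**Lemma 3.5.** For each $\varepsilon>0$ there are integers $N,m,q$ with the following property. From a Brownian motion $(W_t)_{t\ge0}$ one can define a random leaf of the $N$-ary tree of depth $m$, and a process $(s^z_t)_{t\le m}$ for each real labelling $z$ of the non-root nodes, such that:

(i) $s^z$ is predictable, takes values in $[-1,1]$, is constant on each interval $((k-1)/q,k/q]$, and depends on $z$ only through the relative order of the labels;

(ii) if the labels $Z$ are i.i.d. standard normal and independent of $W$, and $Z_1,\dots,Z_m$ are those on the path to the random leaf, then for some constants $\kappa_l\ge\sqrt2-\varepsilon$,
$$\Big|\,\mathrm E\Big[\int_0^ms^Z_t\,\mathrm dW_t\ \Big|\ Z_1,\dots,Z_m\Big]-\sum_{l=1}^m\kappa_l\chi(Z_l)\Big|\le\varepsilon.$$

*Parameters.* Take $N,m,q$ from Lemma 3.5. Passing to a multiple of $q$, assume that $64m$ divides $q$ and that $q\ge(m+1)/\varepsilon^2$. Let $D\ge1/\varepsilon$ be large in terms of $\varepsilon,N,m$, and define
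$$a_k:=D\,2^{k/16},\qquad N_k:=\lfloor e^{a_k}\rfloor,\qquad u_k:=\sqrt{52a_k},\qquad u:=u_1.$$
Let $L:=\lceil\varepsilon r\rceil\ge\ell_n$ and $K:=64L$.

Let $F_K$ be the function (5) with $|z|$ replaced by $|z|\wedge u_{K+1}$ in the second term. Since $u_{K+1}^2/2\ge26D\cdot16^L\ge\ln(nr)$, replacing $F$ by $F_K$ changes the expected norm by at most
$$\rho\,nr\,e^{-u_{K+1}^2/2}\le\rho\le2\varepsilon\sqrt r\,V_{2qr}.$$
Apply Lemma 3.2 to the image of the given sequence under $F_K$. From now on $p,d_j,Z_j,\omega_j$ are the objects it provides. By (R1), it suffices to prove
$$\sum_{l=1}^r\mathrm E[\langle d_l,F_K(Z_l)\rangle]\le(1+\varepsilon)\sqrt r\,V_{2qr}.\tag{7}$$

*The tree.* Consider the tree of depth $r$ in which the children of a node are indexed by $[N]\times[N_1]\times\dots\times[N_K]$. A node of depth $j$ thus has a *digit* $(l,k)$ for each $l\le j$ and $0\le k\le K$. Going down the tree, give each node $v$ of depth $j$ a label drawn from the conditional law of $\omega_j$ given the labels of its ancestors, using fresh randomness. The labels from the root to $v$ determine a copy $Z_v$ of $Z_j$.

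*The noise.* The following Brownian motions, called the *noise*, are independent of each other and of the labels. They select a winning value for every digit. Time runs over $[-m-L,r]$ and is cut into *slots* of length $1/64$.

- For $j\in[r]$ and $k\in[K]$, depth $j$ is *in stage $k$* during the slot starting at $j-m-k/64$. In this slot we run motions $W_{j,k,b}$ for $b\in[N_k]$. The index with the largest increment wins digit $(j,k)$.
- For $0\le h<r/m$, the interval $[hm,(h+1)m]$ is the *batch* of the depths $hm<j\le(h+1)m$. At its start, the only undecided digits up to depth $(h+1)m$ are the digits $(j,0)$ of these depths. They index an $N$-ary tree of depth $m$. During the batch we run a copy of the motion $W$ from Lemma 3.5. At the end we reveal the rest of its path, and its random leaf decides these digits.

The winning branch is independent of the labels, so its labels have the law of $(\omega_1,\dots,\omega_r)$. We identify $p,d_l,Z_l,\mathcal G_l$ with their copies on this branch.

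A node is *live* in a slot if it agrees with all digits decided before the slot. When depth $j$ is in stage $k$, the undecided digits of depth $j-s$ other than $(j-s,0)$ have index at most $k-64s$. At most $2m+k$ digits $(l,0)$ with $l\le j$ are undecided. Since $\frac{16}{15}(1-2^{-1/16})^{-1}<25.2$, there are at most $N^{2m+k}e^{25.2a_k}$ live nodes of depth $j$. For large $D$ and all $k\ge1$,
$$N^{2m+k}e^{25.2a_k}\Pr[|Z|>u_k]\le N^{2m+k}e^{-0.8a_k}\le e^{-a_k/2}.\tag{8}$$

*The process.* A live node $v$ whose depth is in stage $k$ *claims* coordinate $i$ if $|Z_{v,i}|>u_k$. In each slot, coordinate $i$ moves as follows.

- If it is claimed, take a deepest claiming node $v$, with ties broken in a fixed order. If $v$ has depth $j$, is in stage $k$, and has digit $(j,k)$ equal to $b$, the coordinate follows $\operatorname{sign}(Z_{v,i})\,\mathrm dW_{j,k,b}$.
- Otherwise it follows $s^z\,\mathrm dW$ for the current batch, where $z$ is the labelling $(Z_{v,i})_v$ of the tree of that batch. Before time $0$ an unclaimed coordinate stands still.

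Let $X\in\mathbb R^n$ be the total displacement. On each grid interval of length $1/q$, every coordinate follows one of several independent Brownian motions, with a coefficient in $[-1,1]$ known in advance. The covariance per unit time is therefore in $\mathcal C$. The total time is $r+m+L\le(1+2\varepsilon)r$, so Lemma 2.1 gives
$$\sum_l\mathrm E[\langle d_l,X\rangle]=\mathrm E[\langle p,X\rangle]\le\mathrm E[\|X\|]\le(1+\varepsilon)\sqrt r\,V_{2qr}.$$
Thus (7) will follow once we show, for each $l$ and $i$, that
$$\mathrm E[d_{l,i}X_i]\ge\mathrm E[d_{l,i}F_K(Z_{l,i})].\tag{9}$$

*One coordinate.* Fix $l$ and $i$, and drop the index $i$. Given the noise and $\mathcal G_l$, the variables $Z_v$ at all nodes other than the first $l$ winning ones are i.i.d. standard normal. This is seen by revealing them in order of depth. Also, the noise is independent of $\mathcal G_l$. Hence $\mathrm E[X\mid\mathcal G_l]=\mathrm E[X\mid Z_1,\dots,Z_l]$, and we may compute it in the model where all $Z_v$ are i.i.d. and independent of the noise.

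For a given slot and $k>-64$, let $\overline W_k$ be the largest absolute increment among the motions of stages at most $k$ and the integrals $\int s^z\,\mathrm dW$. It is a function of the noise. It is a maximum of at most $2e^{a_k}+C_{N,m}$ variables, each subgaussian with parameter $1/8$. Let $g_k$ be the expected winning increment in stage $k$. The expected maximum of $N_k$ independent standard normals is $(1+o(1))\sqrt{2\ln N_k}$, and $\sqrt2/8=0.1767\ldots$. So for large $D$,
$$\mathrm E[\overline W_k]\le0.18\sqrt{a_k},\qquad g_k\ge0.175\sqrt{a_k}.\tag{10}$$
There are three kinds of slots.

1. *Depth $l$ is in some stage $k$.* Let $\Delta'$ be the increment we would get by ignoring all claims of depth at least $l$. It involves only the noise and labels of depth less than $l$. By (10), $c_k:=\mathrm E[\Delta'\mid Z_1,\dots,Z_{l-1}]$ satisfies $|c_k|\le\mathrm E[\overline W_{k-64}]\le0.045\sqrt{a_k}$. If we also allow the claim of the winning node of depth $l$, the increment has conditional mean
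$$c_k+(g_k\operatorname{sign}Z_l-c_k)\,\mathbf 1\{|Z_l|>u_k\}.$$
The true increment differs from this one only if another node of depth at least $l$ makes a claim. If the deepest such node is in stage $k'\ge k$, the difference is at most $2\overline W_{k'}$. By (8) and (10), the conditional mean changes by at most $\sum_{k'\ge k}\sqrt{a_{k'}}\,e^{-a_{k'}/2}$.

2. *The slot belongs to the batch of depth $l$.* All claims now come from depths greater than $l$. By the same estimate, ignoring them changes the conditional mean by at most $\sum_{k'\ge1}\sqrt{a_{k'}}\,e^{-a_{k'}/2}$ in each of the $64m$ slots. Without claims, the displacement over the batch is described by Lemma 3.5(ii).

3. *Any other slot.* The increment involves no label of depth $l$, so its conditional mean does not depend on $Z_l$.

For large $D$ we have $\sum_k(k+64m)\sqrt{a_k}\,e^{-a_k/2}\le\varepsilon$. Summing over the slots gives
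$$\mathrm E[X\mid\mathcal G_l]=\Theta+\kappa\chi(Z_l)+\sum_{k=1}^K(g_k\operatorname{sign}Z_l-c_k)\,\mathbf 1\{|Z_l|>u_k\}+\mathcal E,$$
where $\Theta$ and the $c_k$ are $\mathcal G_{l-1}$-measurable, $\kappa\ge\sqrt2-\varepsilon$ and $|\mathcal E|\le2\varepsilon$. Moreover,
$$g_k-|c_k|\ge0.13\sqrt{a_k}\ge0.8\sqrt{52}\,(2^{1/32}-1)\sqrt{a_k}=0.8\,(u_{k+1}-u_k).$$
Multiply by $d_l$ and condition on $\mathcal G_{l-1}$. The term $\Theta$ contributes nothing, and (R4) and (R5) give
$$\mathrm E[d_lX]\ge\mathrm E\Big[d_l\Big((\sqrt2-5\varepsilon)\chi(Z_l)+0.8\operatorname{sign}(Z_l)\sum_{k=1}^K(u_{k+1}-u_k)\mathbf 1\{|Z_l|>u_k\}\Big)\Big].$$
The last sum is at least $(|Z_l|\wedge u_{K+1}-u_1)_+$. Hence (R3) gives (9), which completes the proof. $\square$

## 4. Lower Bounds on $r_n(\alpha)$

Both lower bounds use the following estimate, which passes from i.i.d. sums to phases of random length.

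**Lemma 4.1.** Let $|\!|\!|\cdot|\!|\!|$ be a seminorm on a finite-dimensional space, and let $(S_t)_{t\le T}$ be a martingale in that space with $S_0=0$ and $r$ phases. Suppose that, for each law it uses and each $t$, a sum of $t$ independent samples has expected seminorm at most $a\sqrt t$. Then $\mathrm E[|\!|\!|S_T|\!|\!|]\le4a\sqrt{rT}$.

*Proof.* Condition on the start of a phase, and let $\tau$ be its length. Extend its increments to an infinite i.i.d. sequence. By optional stopping, the steps numbered $2^k,\dots,2^{k+1}-1$ that fall within the phase contribute at most $a2^{k/2}\Pr[\tau\ge2^k]$. The sum over $k\ge0$ is at most $4a\,\mathrm E[\sqrt\tau]$. Now add up the phases and apply the Cauchy–Schwarz inequality. $\square$

### 4.1. Above the threshold

**Theorem 4.2.** For each $\alpha>\alpha_*$ there is $c_\alpha>0$ such that, for all sufficiently large $n$, some norm on $\mathbb R^n$ satisfies $V_r<\alpha V$ for all $r\le c_\alpha n$.

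In this subsection $|\cdot|$ is the Euclidean norm, $\langle x,y\rangle_n:=\langle x,y\rangle/n$ and $|x|_n:=|x|/\sqrt n$. Let $\mathcal T$ be the binary tree of sign strings of length less than $R$. A *subtree* is a subset of $\mathcal T$ closed under taking prefixes. Given vectors $\xi_v\in\{\pm1\}^n$ for $v\in\mathcal T$, put $\Xi x:=(\langle\xi_v,x\rangle_n)_{v\in\mathcal T}$.

Fix a small $\eta>0$, and write $\Xi y=b(y)+f(y)$, where $b(y)$ keeps the entries of absolute value greater than $\eta$. Part (iii) of the next lemma is a finite-dimensional form of the $2/\pi$ theorem of Khot, Kindler, Mossel and O'Donnell [6].

**Lemma 4.3.** There is $\delta=\delta(\eta)>0$ such that, for large $n$ and $R\le c\eta^2n$, the vectors $\xi_v$ can be chosen with the following properties for all $x\in\mathbb R^n$ and $y\in[-1,1]^n$:

(i) $|(\Xi x)_{\mathcal S}|\le C(1+\sqrt{\#\mathcal S/n})\,|x|_n$ for every subtree $\mathcal S$;

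(ii) $|b(y)|\le C$ and $\|b(y)\|_1\le C/\eta$;

(iii) $|f(y)_{\mathcal S}|\le\alpha_*+C\eta$ for every subtree with $\#\mathcal S\le\delta n$.

*Proof.* Choose all entries independently and uniformly. There are at most $4^s$ subtrees of size $s$. An $s\times n$ matrix of random signs has operator norm at most $C(\sqrt s+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ [14, Theorem 4.4.5]. Taking $t^2=5s$, we find that (i) holds with probability at least $0.9$. Call its constant $C_1\ge1$.

Any $k\le n/R$ nodes lie in a subtree of size at most $n$. The corresponding entries of $\Xi y$ therefore have Euclidean norm at most $2C_1$. If $n/R\ge8C_1^2/\eta^2$, it follows that $b(y)$ has at most $4C_1^2/\eta^2$ nonzero entries. Hence $|b(y)|\le2C_1$ and $\|b(y)\|_1\le|b(y)|^2/\eta$, which is (ii).

For (iii), let $\epsilon_v$ be independent random signs. We claim that with probability at least $0.8$, (i) holds and all $z$ supported on a subtree of size at most $\delta n$ satisfy
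$$\frac1n\Big\|\sum_vz_v\xi_v\Big\|_1\le\mathrm E\Big[\Big|\sum_vz_v\epsilon_v\Big|\Big]+\eta|z|.\tag{11}$$
For a fixed unit vector $z$, the left side is an average of $n$ i.i.d. subgaussian variables. It exceeds its mean by $\eta/2$ with probability at most $e^{-c\eta^2n}$. By (i), it suffices to check a net of $(C/\eta)^s$ unit vectors for each subtree of size $s$. A union bound proves the claim when $\delta$ is small and $n$ is large.

Now take $z=f(y)_{\mathcal S}$, whose entries are at most $\eta$ in absolute value. The $W_1$ form of the Berry–Esseen theorem [2, Chapter 3] gives
$$\mathrm E\Big[\Big|\sum_vz_v\epsilon_v\Big|\Big]\le\alpha_*|z|+C\sum_v\frac{|z_v|^3}{|z|^2}\le\alpha_*|z|+C\eta.$$
Since $|z|^2=\langle\sum_vz_v\xi_v,y\rangle_n$, (11) yields $|z|^2\le(\alpha_*+\eta)|z|+C\eta$. This implies (iii). $\square$

*Proof (of Theorem 4.2).* Let $R=\lfloor c_\eta n\rfloor$ with $c_\eta>0$ small enough, and take $\Xi$ from Lemma 4.3. For a sign string $e$ of length $|e|\le R$, let $\pi_e\in\mathbb R^{\mathcal T}$ have entry $e_l$ at the node $e_1\cdots e_{l-1}$ for each $l\le|e|$, and zeros elsewhere. Call the support of $\pi_e$ the *path* of $e$. Define
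$$\|a\|_{\mathcal T}:=R^{-1/2}\max_e|\langle\pi_e,a\rangle|,\qquad\|x\|:=\|\Xi x\|_{\mathcal T}+\eta|x|_n.$$

*Full adaptivity.* Let $h=\lfloor\sqrt{T/R}\rfloor$ and start at the root. At node $v$, take fair steps $\pm\xi_v$ until their sum is $\pm h\xi_v$, and then move to the corresponding child. Stop at the time $\tau$ when $R$ nodes have been processed. Then $\mathrm E[\tau]=Rh^2\le T$ and $\operatorname{Var}\tau\le Rh^4$. The vector $p=S_\tau/(h\sqrt R)$ satisfies $\langle p,x\rangle_n\le\|x\|$ for all $x$. Therefore
$$\mathrm E[\|S_{\tau\wedge T}\|]\ge\mathrm E[\langle p,S_{\tau\wedge T}\rangle_n]=\frac{\mathrm E[\tau\wedge T]}{h\sqrt R}\ge h(\sqrt R-1).$$
Hence $V\ge1-R^{-1/2}$.

Now let $S$ have $r$ phases, with $T$ large. Define the martingales
$$x_t:=\frac{S_t}{\sqrt T},\qquad b_t:=\frac1{\sqrt T}\sum_{s\le t}\big(b(y_s)-\mathrm E[b(y_s)\mid\mathcal F_{s-1}]\big),\qquad a_t:=\Xi x_t-b_t.$$

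*The large entries.* For any nodes $v_1,\dots,v_t$ and independent random signs,
$$\mathrm E\Big[\max_e\Big|\sum_{s\le t}\epsilon_s\pi_e(v_s)\Big|\Big]\le8\sqrt t.$$
Indeed, the extensions of a string form an interval in the lexicographic order. So $e\mapsto\pi_e(v)$ is a signed sum of four threshold functions, and Doob's inequality bounds each of the four resulting maxima by $2\sqrt t$.

By symmetrization and convexity, a centered sum of $t$ i.i.d. vectors of $\ell_1$-norm at most $C/\eta$ thus has expected $\|\cdot\|_{\mathcal T}$ at most $C\eta^{-1}\sqrt{t/R}$. Lemma 4.1 gives
$$\mathrm E[\|b_T\|_{\mathcal T}]\le C\eta^{-1}\sqrt{r/R}.\tag{12}$$

*A potential for the small entries.* We need a smooth substitute for $\|\cdot\|_{\mathcal T}$ whose gradient is supported on a small subtree. Let $\theta:=\eta/\sqrt R$. For a probability measure $\mu$ on pairs $(\iota,e)$ with $\iota=\pm1$, let $w(\mu):=R^{-1/2}\int\iota\pi_e\,\mathrm d\mu$, so that $|w(\mu)|\le1$. Define
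$$\Psi(a):=\max_\mu\Big\{\langle w(\mu),a\rangle-\frac\theta{\sqrt R}\int|e|\,\mathrm d\mu-\frac{\alpha_*}2|w(\mu)|^2\Big\}.$$
Then $\Psi(0)=0$ and $\|a\|_{\mathcal T}\le\Psi(a)+\eta+\alpha_*/2$. If $w$ and $\tilde w$ come from maximizers at $a$ and $a+\Delta$, first-order optimality gives
$$\Psi(a+\Delta)\le\Psi(a)+\langle w,\Delta\rangle+\langle\tilde w-w,\Delta\rangle-\frac{\alpha_*}2|\tilde w-w|^2.\tag{13}$$
Adding the same inequality with the roles reversed shows that $\alpha_*|\tilde w-w|\le|\Delta|$.

Put $a':=a-\alpha_*w$. Each pair in the support of a maximizer maximizes $\iota\langle\pi_e,a'\rangle-\theta|e|$. Comparing $e$ with its prefixes, we see that $|a'_v|$ has average at least $\theta$ on every final segment of the path of $e$.

Let $\mathcal S(a)$ be the union of all paths on each of whose final segments $|a'_v|$ has average at least $\theta/2$. It is a subtree. Passing from $a$ to $a+\Delta$ moves $a'$ by at most $2|\Delta|$. So if $|\Delta|\le\theta/4$, both $w$ and $\tilde w$ are supported on $\mathcal S(a)$, and (13) gives
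$$\Psi(a+\Delta)\le\Psi(a)+\langle w,\Delta\rangle+\frac{|\Delta_{\mathcal S(a)}|^2}{2\alpha_*}.\tag{14}$$
Listing the defining paths one after another partitions $\mathcal S(a)$ into final segments. Hence $|a'_v|$ has average at least $\theta/2$ on $\mathcal S(a)$, and the Cauchy–Schwarz inequality gives
$$\tfrac12\theta\sqrt{\#\mathcal S(a)}\le|a_{\mathcal S(a)}|+1.\tag{15}$$

*Conclusion.* Let $\tau$ now be the first time $t$ with $|x_t|_n+|b_t|>1/\eta$, or $T$ if there is none. Doob's inequality and Lemma 4.3(ii) give $\Pr[\tau<T]\le C\eta^2$. For $t<\tau$ and $s=\#\mathcal S(a_t)$, (15) and Lemma 4.3(i) give
$$\eta\sqrt{s/R}\le(C/\eta)\big(1+\sqrt{s/n}\big).$$
For small $c_\eta$ this forces $s\le CR/\eta^4\le\delta n$.

The increment $a_{t+1}-a_t$ is $f(y_{t+1})/\sqrt T$ minus its conditional mean. Its length is at most $\theta/4$ for large $T$. The set $\mathcal S(a_t)$ is $\mathcal F_t$-measurable, so by Lemma 4.3(iii) the restriction of the increment to this set has conditional second moment at most $(\alpha_*+C\eta)^2/T$. Summing (14), we obtain
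$$\mathrm E[\|a_\tau\|_{\mathcal T}]\le\eta+\frac{\alpha_*}2+\frac{(\alpha_*+C\eta)^2}{2\alpha_*}\le\alpha_*+C\eta.$$
By optional stopping, (12) also bounds $\mathrm E[\|b_\tau\|_{\mathcal T}]$. By Lemma 4.3(i),
$$\mathrm E[\|\Xi(x_T-x_\tau)\|_{\mathcal T}]\le C\,\mathrm E[|x_T-x_\tau|_n]\le C\Pr[\tau<T].$$
Altogether, $V_r\le\alpha_*+C\eta$ whenever $r\le\eta^4R$. Since $V\ge1-R^{-1/2}$, it remains to choose $\eta$ small in terms of $\alpha$. $\square$

### 4.2. Below the threshold

The last part of (2) uses a norm with about $\ln\ln n$ scales, of which one phase can exploit only a bounded number. A doubly logarithmic factor for operators on $\ell_\infty^n$ also occurs in the work of Montgomery-Smith and Talagrand [8] on cotype.

**Theorem 4.4.** For all sufficiently large $n$, some norm on $\mathbb R^n$ satisfies $V_r\le C\sqrt{r/\ell_n}\,V$ for all $r$. Hence $r_n(\alpha)\ge c\alpha^2\ell_n$.

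*Proof.* Let $m_k:=2^{4^k}$, let $\ell\ge c\ell_n$ be maximal with $2m_\ell^2\le n$, and put $m:=m_\ell$. Index some of the coordinates by the triples $(k,i,j)$ with $k\in[\ell]$, $i\in[m_k]$ and $j\in[m]$. Let $(h_{aj})$ be an $m\times m$ Hadamard matrix. For $a\in[m]$ define
$$p_a(k,i,j):=2^{-k}m^{-1}h_{aj}\,\mathbf 1\{i\equiv a\bmod m_k\},\qquad\|x\|:=\max_a|\langle p_a,x\rangle|+\|x\|_\infty/n.$$

We first show that $\Gamma_1\le C$. Let $\Sigma\in\mathcal C$, and let $2^{-k}s_{k,a}$ be the standard deviation of the contribution of block $k$ to $\langle p_a,G_\Sigma\rangle$. Then $s_{k,a}\le1$, and Parseval's identity gives $\sum_as_{k,a}^2\le m_k$. The standard deviation $s_a\le1$ of $\langle p_a,G_\Sigma\rangle$ satisfies
$$s_a\le2^{-k}+\sum_{l\le k}2^{-l}s_{l,a}.$$
As a function of $a$, the last sum has Euclidean norm at most $\sqrt{m_k}$. So at most $4^km_k\le m_k^2$ indices have $s_a>2^{1-k}$. Grouping the indices by the size of $s_a$ gives
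$$\Pr\Big[\max_a|\langle p_a,G_\Sigma\rangle|>t\Big]\le\sum_{k\ge1}4m_k^2\exp(-4^kt^2/32).$$
Hence $\Gamma_1\le C$. By symmetrization with Gaussian multipliers, a sum of $t$ centered i.i.d. vectors in the cube has expected norm at most $\sqrt{2\pi t}\,\Gamma_1$. Lemma 4.1 then gives $V_r\le C\sqrt r$.

Next, let $p$ be uniform on $\{\pm p_a:a\in[m]\}$. A coordinate of $p$ in block $k$ is symmetric, and is nonzero with probability $1/m_k$. We can couple it with a standard normal variable that, on this event, has the same sign and absolute value at least $c2^k$. Block $k$ of $p$ has $\ell_1$-norm $2^{-k}$, so $A_1\ge c\ell$.

Appending independent terms shows that $A_1\le\sqrt{r_0}\,A_{r_0}$. By (6) with $\varepsilon=1/25$, we get $A_1\le C\sqrt{\ell_n}\,V$. Thus $V\ge c\sqrt{\ell_n}$. $\square$

Theorems 2.2, 3.1, 4.2 and 4.4 together give (2).

## 5. Two One-dimensional Lemmas

It remains to prove the two lemmas deferred from Section 3. Neither involves the norm or the dimension.

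*Proof (of Lemma 3.4).* The function $F$ is odd, nondecreasing and 2-Lipschitz. Since $\mathrm E[Z\chi(Z)]=1/\sqrt\pi$, we have $\mathrm E[ZF(Z)]\ge a:=\alpha_*-3\varepsilon$. Put $\sigma_0:=1-\varepsilon a+3\varepsilon^2$ and $\sigma_1:=\sigma_0+\varepsilon^2$, so that $\sigma=\sigma_1+\varepsilon^2$.

Let $\psi(\lambda):=\ln\mathrm E[e^{\lambda H(Z)}]$. As $\lambda\to0$, the ratio $2\psi(\lambda)/\lambda^2$ tends to
$$\operatorname{Var}H(Z)\le1-2\varepsilon a+4\varepsilon^2<\sigma_0^2.$$
As $\lambda\to\infty$ it tends to $(1-0.8\varepsilon)^2$, because $H(z)=(1-0.8\varepsilon)z+O(1)$. This limit is also less than $\sigma_0^2$, since $0.8>\alpha_*$. So there is $\lambda_0\in(0,1)$ with $\psi(\lambda)\le\sigma_0^2\lambda^2/2$ for all positive $\lambda\notin(\lambda_0,1/\lambda_0)$. Moreover, $\psi(\lambda)\le\lambda^2/2$ for all $\lambda$ by Gaussian concentration, as $H$ is 1-Lipschitz.

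Each $Y^{(s)}$ is symmetric and $\mathcal U(x)=\mathcal U(1-x)$, so we may assume $0<x:=\Pr[B]\le1/2$. Let $y:=\sqrt{2\ln(1/x)}$. For $\lambda>0$, Jensen's inequality gives
$$\mathrm E[Y^{(s)}\mid B]\le\frac{M^s\psi(\lambda M^{-s/2})+y^2/2}{\lambda}.\tag{16}$$
Recall that $\mathcal U(x)\sim xy$ as $x\to0$. Taking $\lambda=y$ therefore shows that $\mathrm E[Y^{(s)};B]\le xy\le C\,\mathcal U(x)$ in all cases.

Choose $x_0>0$ with $\sigma_0xy\le\sigma_1\mathcal U(x)$ for $x\le x_0$. For such $x$, taking $\lambda=y/\sigma_0$ in (16) gives
$$\mathrm E[Y^{(s)};B]\le\sigma_1\mathcal U(x),\tag{17}$$
unless $yM^{-s/2}/\sigma_0\in(\lambda_0,1/\lambda_0)$. If $M\ge\lambda_0^{-4}$, at most one value of $s$ is exceptional. For $x\in[x_0,1/2]$, the central limit theorem in $W_1$ gives (17) for all $s\ge1$ once $M$ is large enough.

In both cases $\mathrm E[Y;B]\le(\sigma_1+C/J)\,\mathcal U(x)$. Take $J\ge C/\varepsilon^2$. $\square$

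*Proof (of Lemma 3.5).* Start at the root, and give its $N$ children weights $w_a=1/N$. While two weights are positive, take the first two such children $a,b$ and run a *duel*: set $\mathrm dw_a=-\mathrm dw_b=\mathrm dW/\sqrt2$ until one of the two weights vanishes. When one child has all the weight, move to it and repeat. After $m$ levels we reach the random leaf.

The weight of a child is a bounded martingale, so it is the conditional probability that this child is selected. Also, $\sum_aw_a^2-t$ is a martingale during each level. The times spent on the levels are therefore i.i.d. with mean $1-1/N$. They have finite variance, since each duel ends at an exit time from a bounded interval.

During a duel between $a$ and $b$, set $\hat s^z_t:=\operatorname{sign}(z_a-z_b)$. After the last duel, set $\hat s^z_t:=0$. The duels do not depend on the labels, so $Z_1,\dots,Z_m$ are independent of $W$. Given these variables and $W$, the sign used in a duel on level $l$ has mean $(\mathbf 1_a-\mathbf 1_b)\chi(Z_l)$, where $\mathbf 1_a$ indicates that $a$ is selected.

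Let $\Delta W$ be the increment of $W$ over the part of this duel that precedes time $m$. By optional stopping,
$$\mathrm E[(\mathbf 1_a-\mathbf 1_b)\Delta W]=\mathrm E[\Delta(w_a-w_b)\,\Delta W]=\sqrt2\,\mathrm E[(\Delta W)^2].$$
Summing over the duels gives
$$\mathrm E\Big[\int_0^m\hat s^Z_t\,\mathrm dW_t\ \Big|\ Z_1,\dots,Z_m\Big]=\sum_l\kappa_l\chi(Z_l),$$
where $\kappa_l/\sqrt2$ is the expected time spent on level $l$ before time $m$.

By the law of large numbers, the probability that all levels end before time $m$ tends to 1 as $m\to\infty$. By the Cauchy–Schwarz inequality, $\kappa_l\to\sqrt2(1-1/N)$ uniformly in $l$. Choose $N$ and then $m$ so that every $\kappa_l$ is at least $\sqrt2-\varepsilon$.

Finally, there are only finitely many distinct processes $\hat s^z$. Approximate them in $L^2(\mathrm dt\times\Pr)$ by predictable $[-1,1]$-valued step processes $s^z$ on a common grid of mesh $1/q$, closely enough that
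$$\mathrm E\Big[\max_z\Big|\int_0^m(s^z_t-\hat s^z_t)\,\mathrm dW_t\Big|\Big]\le\varepsilon.$$
Since $W$ is independent of $Z_1,\dots,Z_m$, these processes satisfy (i) and (ii). $\square$
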